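# Exact Minimax Regret for Sliding-Window Filtering of an Individual Sequence in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded deterministic signal is observed in white Gaussian noise of variance $\sigma^2$. Each sample must be estimated causally under squared error, and the clean signal is never revealed. Competing with the best, arbitrarily nonlinear, function of the last $k$ observations is the extended sequence compound estimation problem, which dates from 1965. We show that, for every fixed $k$ and every fixed amplitude bound, its minimax regret over $T$ rounds is

$$(1+o(1))\,\frac{\sigma^2}{(k+2)!}\,\frac{(\log T)^{k+2}}{(\log\log T)^{k+1}}.$$

One filter attains this value for all $k$ simultaneously. The upper bound uses online gradient descent with a nearly unbiased loss estimate of asymptotically optimal variance. The lower bound uses bounded signals whose noisy versions are exactly Markov. The same tools give the exact leading constants for competing with $N$ arbitrary filters and for Robbins' noncausal compound problem.

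## I. Introduction

We study the causal recovery of a signal about which nothing is known except its range. An arbitrary sequence $x_1,\dots,x_T\in[-a,a]$ is fixed in advance. At time $t$ we observe $z_t=x_t+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables, and we announce an estimate $\hat x_t$. We incur the loss $(\hat x_t-x_t)^2$, but see neither this loss nor $x_t$.

Our performance is compared with that of a designer who knows the whole signal but must use a *sliding-window filter* $f(z_t,\dots,z_{t-k+1})$, with one function $f$ for all times. For $k=1$ this is the sequential form of Robbins' compound decision problem [1]–[4]. For general $k$ it is the *extended* problem of Swain [5] and of Gilliland and Hannan [6]. The question is how much additional loss is unavoidable.

### A. Contributions

Three difficulties stand in the way of an exact answer:

- The loss must be estimated from noisy data. Stein's unbiased estimate involves the derivative of the filter, and the filters here need not be continuous.
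- The curvature of the loss depends on the unknown signal. A loss estimate must therefore have the right variance at all signal values at once.
- A lower bound needs signals for which a window of length $k$ is as good as the whole past. Markov signals do not suffice, because noise generally gives their optimal filter infinite memory.

Write $\lambda(u)=\log u/\log\log u$. Our results are as follows.

*1)* The minimax regret against sliding-window filters of order $k$ is asymptotic to $\sigma^2\lambda(T)^{k+1}\log T/(k+2)!$ (Theorems 1 and 2). The order $k$ need not be known (Corollary 1).

*2)* The minimax regret against $N\ge2$ arbitrary causal filters is asymptotic to $2\sigma^2\lambda(T/\log N)\log N$ whenever $T/\log N\to\infty$ (Theorem 3).

*3)* If $k=1$ and all observations are available in advance, the minimax regret is asymptotic to $\frac12\sigma^2\lambda(T)^2$ (Theorem 4). Causality thus multiplies the regret by $(\frac13+o(1))\log T$.

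The best published bound we know of for the sequential Gaussian problem with $k=1$ is of order roughly $\sqrt T$, as in Susarla [7]. Bounds of order $\sqrt T$ are also known for finite alphabets [8]. Logarithmic regret has been obtained against *linear* filters [9], [10].

In the noncausal setting, Polyanskiy and Wu [11] proved a lower bound of order $\lambda(T)^2$. Chen and Wu [12] matched this order for i.i.d. signals, with constants depending on $a$. For deterministic signals, the best upper bound recorded in [13] is $O((\log T)^{4.5}/(\log\log T)^{1.5})$, obtained from the work of Jiang and Zhang [14]. We are not aware of an earlier determination of the leading constant in any of the three problems above.

### B. Notation

By rescaling, we take $\sigma=1$. We write $z^t=(z_1,\dots,z_t)$ and $\mathbf z_t=(z_t,\dots,z_{t-k+1})$, and similarly for $x$. The $\sigma$-algebra generated by $z^t$ is $\mathcal F_t$. The density of $N(\mu,I)$, in any dimension, is $\varphi_\mu$, and $\varphi=\varphi_0$. Projection onto $[-a,a]$ is denoted by $\Pi$.

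Multi-indices $\alpha\in\{0,1,\dots\}^k$ have degree $|\alpha|=\sum_l\alpha_l$, and $\mathbf e=(1,0,\dots,0)$. The form $\langle\cdot,\cdot\rangle$ is bilinear, also on $\mathbb C^k$. The amplitude $a>0$, the order $k$ and an accuracy parameter $\epsilon\in(0,1/2]$ are fixed. Constants $C$ and asymptotic symbols may depend on these three quantities only.

## II. Preliminaries

### A. Comparison classes and regret

A *filter* is a sequence of measurable maps $\hat x_t=\hat x_t(z^t)\in[-a,a]$, which may depend on $T$. Nothing is lost by this restriction, since clipping and averaging out any randomization cannot increase the loss. The regret of order $k$ is

$$R_{T,k}(\hat x;x^T)=\sum_{t=k}^T\mathbb E(\hat x_t-x_t)^2-\inf_f\sum_{t=k}^T\mathbb E\big(f(\mathbf z_t)-x_t\big)^2,$$

where $f$ ranges over all measurable maps $\mathbb R^k\to[-a,a]$. Its minimax value is

$$R^*_{T,k}=\inf_{\hat x}\ \sup_{x^T\in[-a,a]^T}R_{T,k}(\hat x;x^T).$$

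We define $R^{\rm nc}_T$ as $R^*_{T,1}$, except that each $\hat x_t$ may depend on all of $z^T$. Finally, the minimax regret against $N$ known filters, or *experts*, is

$$R^{\rm exp}_{T,N}=\sup_{\hat x^{(1)},\dots,\hat x^{(N)}}\ \inf_{\hat x}\ \sup_{x^T}\ \max_j\sum_{t=1}^T\mathbb E\Big[(\hat x_t-x_t)^2-(\hat x^{(j)}_t-x_t)^2\Big].$$

### B. Background on Hermite functions

Let $H_j$ be the orthonormal Hermite polynomials for $\varphi$. They satisfy

$$H_j'=\sqrt j\,H_{j-1},\qquad yH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1},\qquad e^{sy-s^2/2}=\sum_j\frac{s^j}{\sqrt{j!}}H_j(y),\tag{1}$$

where the series converges in $L^2(\varphi)$ for all $s\in\mathbb C$. Put $H_\alpha(y)=\prod_lH_{\alpha_l}(y_l)$. The functions $h_\alpha=H_\alpha\sqrt\varphi$ form an orthonormal basis of $L^2(\mathbb R^k)$, and $\int\|y\|^2h_\alpha^2=2|\alpha|+k$.

If $P$ is a univariate polynomial of degree at most $L$, the recurrence in (1) gives $\int y^{2m}P^2\varphi\le4^m\frac{(L+m)!}{L!}\int P^2\varphi$. Summing the exponential series yields

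$$\int e^{\nu y^2/2}P^2\varphi\le(1-2\nu)^{-(L+1)}\int P^2\varphi,\qquad 0\le\nu<\tfrac12.\tag{2}$$

## III. Surrogates: estimating the loss without the clean signal

If the clean window is $\mu$, the expected loss of $f$ is

$$\int\big[f(y)^2\varphi_\mu(y)-2f(y)\,\mu_1\varphi_\mu(y)\big]dy+\mu_1^2 .$$

Apart from a term that does not involve $f$, this is linear in the pair $(\varphi_\mu,\mu_1\varphi_\mu)$. It is therefore enough to estimate this pair. The use of unbiased loss estimates for individual sequences appears in [15]. It was combined with strong convexity to obtain logarithmic regret in [9] for linear filters, and in [16] for exponential families.

A truncated Hermite expansion estimates the pair with small bias, but its variance is tuned to $\mu=0$. We remove this preference by multiplying the expansion by a narrow taper. For $\tau\ge a$, let

$$\rho(v)=c_\tau\exp\Big(-\sum_{l=1}^k\cosh\frac{v_l}{\tau}\Big),\qquad \bar\rho(v)=c_\tau\exp\Big(-\cos\frac a{2\tau}\sum_{l=1}^k\cosh\frac{v_l}\tau\Big),$$

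where $c_\tau$ makes $\rho$ a probability density on $\mathbb R^k$. By scaling and dominated convergence, $\int\bar\rho\to1$ as $\tau\to\infty$. Fix $\tau$ with $\int\bar\rho\le1+\epsilon$. The taper is the real function $w(u)=\int e^{\mathrm i\langle u,v\rangle}\rho(v)\,dv$. For $m\in\{0,1\}$ and $L\ge1$, define

$$K^m_L(z,y)=w(z-y)\,\varphi(y)\sum_{|\alpha|<L}(\alpha_1+1)^{m/2}H_{\alpha+m\mathbf e}(z)H_\alpha(y).$$

**Lemma 1.** *There are numbers $\delta_L$ with $\delta_L^2\le\exp\{-(1-o(1))L\log L\}$ such that the following hold for all $\mu\in[-a,a]^k$, $m\in\{0,1\}$ and $Z\sim N(\mu,I)$.*

*(a) The bias satisfies*
$$\int\big(\mathbb EK^m_L(Z,y)-\mu_1^m\varphi_\mu(y)\big)^2\frac{dy}{\varphi_\mu(y)}\le\delta_L^2 .$$

*(b) For every $y$,*
$$\mathbb EK_L^m(Z,y)^2\le(1+\epsilon)^2\varphi_\mu(y)\sum_{|\alpha|<L}(\alpha_1+1)^mh_\alpha(y)^2 .$$

*(c) For every bounded measurable $f$,*
$$\mathbb E\Big(\int K^1_L(Z,y)f(y)\,dy\Big)^2\le(1+\epsilon)^2L\int f^2\varphi_\mu .$$

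*(d) If $k\ge2$, there are functions $\Xi_L$, nondecreasing in $L$ and independent of $\mu$, with $\int\Xi_L=O(L^{k-1})$ and*
$$\mathbb E\big(\mathbb E[K_L^m(Z,y)\mid Z_2,\dots,Z_k]\big)^2\le\varphi_\mu(y)\,\Xi_L(y).$$

*Proof:* Appendix A. ∎

Combining (b) with $(u+v)^2\le(1+\epsilon)(u^2+v^2/\epsilon)$ gives

$$\mathbb E\big(|K^1_L(Z,y)|+a|K^0_L(Z,y)|\big)^2\le\varphi_\mu(y)\Psi_L(y),\qquad \Psi_L:=(1+\epsilon)^3\sum_{|\alpha|<L}\Big(\alpha_1+1+\frac{a^2}\epsilon\Big)h_\alpha^2.\tag{3}$$

Since $\sum_{|\alpha|<L}\alpha_1=\binom{L+k-1}{k+1}$, we have

$$\int\Psi_L=\big((1+\epsilon)^3+o(1)\big)\frac{L^{k+1}}{(k+1)!}.\tag{4}$$

**Remark 1.** Part (c) is related to the weighted Bernstein inequality of Chen and Wu [12, Lemma 9], which also produces a factor of order $L$ from polynomials of degree $L$. Their weight depends on the signal distribution, and their constant grows with the amplitude. Here one kernel serves all $\mu$, and the constant is arbitrarily close to one.

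## IV. Filtering: competing with all sliding windows

### A. The strategy and its regret

We run a separate projected gradient descent at each point $y$. As in [17], the step size is the reciprocal of the accumulated curvature. This curvature, $\sum_{s\le t}\varphi_{\mathbf x_s}(y)$, is unknown, so we estimate it by a histogram. Predictions use the iterate from $k$ rounds earlier, which is independent of the current window.

Let $B=a+\sqrt{2\log T}$ and $\mathsf Y=[-B,B]^k$. Divide each side of $\mathsf Y$ into $\lceil4kB^2/\epsilon\rceil$ equal parts. This gives $O((\log T)^k)$ cells of common volume $V$. Let $I_t(y)$ indicate that $\mathbf z_t$ lies in the cell containing $y$. Set

$$\gamma=e^{-\epsilon}\frac{1-\epsilon}{1+\epsilon},\qquad L_t=\lceil(1+\epsilon)\lambda(t+15)\rceil .$$

The degrees $L_t$ are nondecreasing, and $\sum_t\delta_{L_t}^2<\infty$ by Lemma 1.

> **Algorithm 1: Sliding-window filtering via pointwise gradient descent**
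>
> For $t<k$, set $u_t\equiv0$ and $S_t\equiv1$ on $\mathsf Y$, and output $0$. Write $M_t=\gamma S_t/V$ for all $t$.
>
> For $t=k,\dots,T$:
> 1. Output $\hat x_t=u_{t-k}(\mathbf z_t)$ if $\mathbf z_t\in\mathsf Y$, and $0$ otherwise.
> 2. Set $g_t(y)=u_{t-k}(y)K^0_{L_t}(\mathbf z_t,y)-K^1_{L_t}(\mathbf z_t,y)$.
> 3. Set $S_t=S_{t-1}+I_t$ and $u_t=\Pi(u_{t-1}-g_t/M_t)$.

The functions $u_t$ need not be stored. To compute $\hat x_t$, it suffices to replay the scalar recursion at $y=\mathbf z_t$. This takes $O(tL_t^k)$ arithmetic operations and evaluations of the fixed functions $w$ and $\varphi$.

**Theorem 1 (Regret against sliding windows).** *Let $c_\epsilon=e^\epsilon(1+\epsilon)^{k+4}/\gamma$, which tends to $1$ as $\epsilon\to0$. Uniformly over $x^T\in[-a,a]^T$, Algorithm 1 satisfies*

$$R_{T,k}(\hat x;x^T)\le(c_\epsilon+o(1))\frac{\lambda(T)^{k+1}\log T}{(k+2)!}.$$

*Proof:* Appendix B. ∎

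### B. Minimax optimality

For the converse, we first prescribe a Markov law for the *observations*, and then find a bounded signal that produces it. Take integers $L\ge1$ and $n\ge kL$, and put

$$c=\frac an,\qquad p(z)=\frac{\varphi(z)\cosh^n(cz)}{Z_0},$$

where $Z_0$ makes $p$ a probability density. Consider functions of the form

$$r(y)=\sum_{\beta\in\{0,\dots,L\}^k}r_\beta\prod_{l=1}^k\tanh^{\beta_l}(cy_l),\qquad |r|_*:=\sum_\beta|r_\beta| .$$

They satisfy $|r|\le|r|_*$ and $|\partial_1r|\le cL|r|_*$ everywhere. We call $r$ *admissible* if $|r|_*<1$ and $\int r(y)p(y_1)\,dy_1=0$ for all $y_2,\dots,y_k$.

**Lemma 2.** *For any admissible $r_k,\dots,r_T$ there is a random signal in $[-a,a]^T$, independent of the noise, under which $z^T$ has density*

$$\prod_{t=1}^Tp(z_t)\prod_{t=k}^T\big(1+r_t(\mathbf z_t)\big).\tag{5}$$

*For this signal and $t\ge k$,*

$$\mathbb E[x_t\mid z^t]=a\tanh(cz_t)+\frac{\partial_1r_t(\mathbf z_t)}{1+r_t(\mathbf z_t)}.\tag{6}$$

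*If $k=1$ and $r_t$ does not depend on $t$, the signal is i.i.d.*

*Proof:* Appendix C. ∎

When $r_t$ does not depend on $t$, (6) says that the best causal filter is exactly a sliding-window filter. We next need many directions in which to perturb it. Let $L$ be large and $n=\lceil L\log L\rceil$. Put $\zeta(z)=\tanh(cz)/c$ and $\phi_j=H_j\circ\zeta$. For $\alpha$ in $\mathcal A=\{\alpha:\alpha_1\ge1,\ |\alpha|\le L\}$, define

$$q_\alpha(y)=\Big(\phi_{\alpha_1}(y_1)-\int\phi_{\alpha_1}p\Big)\prod_{l=2}^k\phi_{\alpha_l}(y_l).$$

Let $\|\cdot\|_p$ denote the norm of $L^2(p^{\otimes k})$.

**Lemma 3.** *As $L\to\infty$, uniformly over $\alpha\in\mathcal A$ and $\theta\in\mathbb R^{\mathcal A}$:*

*(a)* $\ \|\sum_\alpha\theta_\alpha q_\alpha\|_p^2\le(1+o(1))\sum_\alpha\theta_\alpha^2$;

*(b)* $\ \|\partial_1q_\alpha\|_p^2\ge(1-o(1))\alpha_1$, *and* $\|q_\alpha\|_p^2\ge1-o(1)$ *if $\alpha_1$ is odd;*

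*(c)* $\ |q_\alpha|_*\le\Gamma_\alpha:=\exp\big(\frac12|\alpha|\log L+CL\log\log L\big)$.

*Proof:* Appendix D. ∎

**Theorem 2 (Exact minimax regret).** *For every $a>0$ and $k\ge1$,*

$$R^*_{T,k}=(1+o(1))\frac{\lambda(T)^{k+1}\log T}{(k+2)!}.$$

*Proof:* Appendix E. ∎

**Remark 2.** The constant has a simple interpretation. At time $t$, the directions that can be detected are those with $|\alpha|\le\lambda(t)$, to first order. Estimating the coefficient of direction $\alpha$ costs about $\alpha_1/t$ in that round. Summing over $\alpha$ gives the factor $1/(k+1)!$, and summing over $t$ gives $1/(k+2)$. Hermite-type perturbations were used for i.i.d. signals in [11]. Lemma 2 makes them usable when windows overlap.

## V. Aggregation: competing with finitely many filters

Given $z^{t-1}$, expert $j$ defines a function $f_{j,t}(y)=\hat x^{(j)}_t(z^{t-1},y)$ with values in $[-a,a]$. We assume nothing about it beyond measurability. The following strategy uses the kernel of Section III with $k=1$. It is an exponential weighting scheme with a second-order correction, of the type studied in [18]. The coefficient $1/6$ comes from Delyon's inequality [19]:

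$$e^{u-u^2/6}\le1+u+u^2/3,\qquad u\in\mathbb R.\tag{7}$$

Indeed, the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $u^3/(9+9u+3u^2)$.

> **Algorithm 2: Aggregation without clean feedback**
>
> Set $L=\lceil(1+\epsilon)\lambda(T/\log N)\rceil$, $\ \Lambda=((1+\epsilon)\sqrt L+2a)^2$, $\ \eta=(1-\epsilon)/(2\Lambda)$, and $W_{j,1}=1/N$.
>
> For $t=1,\dots,T$:
> 1. Let $\hat f_t=\sum_jW_{j,t}f_{j,t}$ and $\Delta_{j,t}=f_{j,t}-\hat f_t$. Output $\hat f_t(z_t)$.
> 2. Compute $X_{j,t}=2\int K^1_L(z_t,y)\Delta_{j,t}(y)\,dy-2\hat f_t(z_t)\Delta_{j,t}(z_t)-\frac23\Delta_{j,t}(z_t)^2$.
> 3. Set $W_{j,t+1}=W_{j,t}\exp(\eta X_{j,t}-\eta^2X_{j,t}^2/6)/\mathcal Z_t$, where $\mathcal Z_t$ makes the weights sum to one.

**Theorem 3 (Exact regret against experts).** *For $N\ge2$, as $T/\log N\to\infty$,*

$$R^{\rm exp}_{T,N}=(2+o(1))\,\lambda(T/\log N)\log N .$$

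*Algorithm 2 attains this value up to the factor $(1+\epsilon)^3/(1-\epsilon)$.*

*Proof:* Appendix F. ∎

**Corollary 1 (Unknown order).** *There is a filter, depending only on $T$ and $a$, whose worst-case regret of order $k$ is $(1+o(1))R^*_{T,k}$ for every fixed $k$.*

*Proof:* Apply Algorithm 2 with $\epsilon=1/2$ to the copies of Algorithm 1 with orders $k\le\log T$ and accuracies $1/j$, $2\le j\le\log T$. Then $N\le(\log T)^2$, so aggregation costs $O(\log T)=o(R^*_{T,k})$. The first $k-1$ rounds contribute $O(1)$. Now apply Theorem 1 for each fixed $j$, and let $j\to\infty$. ∎

## VI. Smoothing: the price of causality

Let $k=1$, and suppose that all of $z^T$ is available. Put $L=\lceil(1+\epsilon)\lambda(T)\rceil$ and $\underline\varphi=\min_{|\mu|\le a}\varphi_\mu$. Define

$$\hat P^m(y)=\sum_{t=1}^TK^m_L(z_t,y),\qquad \hat f=\Pi\bigg(\frac{\hat P^1}{\max\{\hat P^0,\ T\underline\varphi/2\}}\bigg).\tag{8}$$

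Let $\hat f_{-t}$ be the same function with the $t$th term omitted from both sums. We estimate $x_t$ by $\hat f_{-t}(z_t)$.

**Theorem 4 (Robbins' problem).** *For every $a>0$, we have $R^{\rm nc}_T=(\frac12+o(1))\lambda(T)^2$.*

*Proof:* Appendix G. ∎

**Remark 3.** For $k=1$, our lower bounds use i.i.d. signals and compare with their Bayes rule. The upper bounds can be averaged over any i.i.d. signal. The constants $1/6$ and $1/2$ are therefore also exact for the total regret in the sequential and batch *empirical Bayes* problems with priors on $[-a,a]$. In particular, the constant hidden in the order $\Theta(\lambda(T)^2)$ of [11], [12] does not depend on $a$.

## VII. Conclusion

We have determined the first-order minimax regret for filtering a bounded individual sequence in Gaussian noise, against sliding windows of any fixed order and against finite sets of filters. In both cases the noise variance enters the answer and the signal amplitude does not.

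The results are asymptotic, and the error terms decay only at iterated-logarithmic speed. They also assume that the noise variance and the horizon are known. We leave open the case of windows that look ahead, where our lower-bound construction does not use all the degrees of freedom of the comparison class.

## Appendix

### A. Proof of Lemma 1

The function $\rho$ is entire. For $\mu\in[-a,a]^k$, its shift $\rho_\mu(v)=\rho(v+\mathrm i\mu/2)$ satisfies $|\rho_\mu|\le\bar\rho$, because $\operatorname{Re}\cosh(u+\mathrm ib)=\cosh u\cos b$. We may therefore shift the contour in each coordinate, which gives

$$\omega_\mu(u):=w(u)e^{\langle\mu,u\rangle/2}=\int e^{\mathrm i\langle u,v\rangle}\rho_\mu(v)\,dv,\qquad|\omega_\mu|\le1+\epsilon.\tag{9}$$

The same shift gives $\int\rho_\mu=1$ and $\int(v+\mathrm i\mu/2)\rho_\mu=0$. Writing $s=\mu/2+\mathrm iv$, we conclude that $\int s_1^m\rho_\mu(v)\,dv=\mu_1^m$ for $m\in\{0,1\}$.

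The definition of the kernel can be rewritten as

$$\sqrt{\frac{\varphi_\mu(z)}{\varphi_\mu(y)}}\,K^m_L(z,y)=\omega_\mu(z-y)\sum_{|\alpha|<L}(\alpha_1+1)^{m/2}h_{\alpha+m\mathbf e}(z)h_\alpha(y).\tag{10}$$

*Part (b).* Square (10), use $|\omega_\mu|\le1+\epsilon$, and integrate over $z$.

*Part (c).* Let $D$ be the operator on $L^2(\mathbb R^k)$ that maps $h_\alpha$ to $\sqrt{\alpha_1+1}\,h_{\alpha+\mathbf e}$ if $|\alpha|<L$, and to zero otherwise. Its norm is $\sqrt L$. By (9) and (10),

$$\sqrt{\varphi_\mu(z)}\int K^1_L(z,y)f(y)\,dy=\int\rho_\mu(v)\,e^{\mathrm i\langle v,z\rangle}\,D\big[e^{-\mathrm i\langle v,\cdot\rangle}f\sqrt{\varphi_\mu}\big](z)\,dv .$$

Multiplication by $e^{\pm\mathrm i\langle v,\cdot\rangle}$ is unitary, so Minkowski's inequality proves (c).

*Part (a).* By (1), $e^{\mathrm i\langle v,z\rangle}\sqrt{\varphi_\mu(z)}=\sum_\alpha A_\alpha(v)h_\alpha(z)$, where

$$A_\alpha(v)=e^{\langle s,s\rangle/2-\|\mu\|^2/4}\frac{s^\alpha}{\sqrt{\alpha!}},\qquad|A_\alpha(v)|^2=e^{-\|s\|^2}\frac{|s^\alpha|^2}{\alpha!}.$$

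Note that $\sqrt{\alpha_1+1}\,A_{\alpha+\mathbf e}=s_1A_\alpha$. Multiplying (10) by $\sqrt{\varphi_\mu(z)}$ and integrating over $z$ gives

$$\frac{\mathbb EK_L^m(Z,y)}{\sqrt{\varphi_\mu(y)}}=\int\rho_\mu(v)\,s_1^m\,e^{-\mathrm i\langle v,y\rangle}\sum_{|\alpha|<L}A_\alpha(v)h_\alpha(y)\,dv.\tag{11}$$

Without the restriction $|\alpha|<L$, the right side would equal $\mu_1^m\sqrt{\varphi_\mu(y)}$. The omitted mass $\sum_{|\alpha|\ge L}|A_\alpha|^2$ is the probability that a Poisson variable of mean $\|s\|^2$ is at least $L$. It is therefore at most $\|s\|^{2L}/L!$. Minkowski's inequality now proves (a) with

$$\delta_L=\frac1{\sqrt{L!}}\int\bar\rho(v)\,(1+ka+\|v\|)^{L+1}dv.\tag{12}$$

We have $\bar\rho(v)\le C\exp(-e^{\|v\|/C}/C)$. Splitting the integral at $\|v\|=C'\log L$, with $C'$ large, bounds it by $(C''\log L)^{L+1}$ for $L\ge2$. Hence $\delta_L^2\le\exp\{-L\log L+O(L\log\log L)\}$.

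*Part (d).* Use primes for the last $k-1$ coordinates. The functions $\rho$, $\bar\rho$ and $\omega_\mu$ factor over coordinates. Multiply (10) by $\sqrt{\varphi_{\mu_1}(z_1)}$ and integrate over $z_1$ only:

$$\sqrt{\frac{\varphi_{\mu'}(z')}{\varphi_\mu(y)}}\ \mathbb E[K^m_L(Z,y)\mid Z'=z']=\omega_{\mu'}(z'-y')\sum_{|\alpha'|<L}h_{\alpha'}(z')h_{\alpha'}(y')\,F_{L-|\alpha'|}(y_1).$$

Here $F_\ell$ is the one-dimensional version of the right side of (11), with degree $\ell$. Let $\tilde\delta_j$ be the one-dimensional version of (12). For all $\ell$, $m$ and $\mu_1$, we have $|F_\ell|\le F:=\sum_{j\ge0}\tilde\delta_j|h_j|$. Moreover, $F\in L^2(\mathbb R)$ because $\sum_j\tilde\delta_j<\infty$. Squaring and integrating over $z'$ proves (d) with

$$\Xi_L(y)=CF(y_1)^2\sum_{|\alpha'|<L}h_{\alpha'}(y')^2.\qquad∎$$

### B. Proof of Theorem 1

Fix a comparator $f:\mathbb R^k\to[-a,a]$. Sums over $t$ run from $k$ to $T$, and we put $g_s=0$ for $s<k$. Let $L=L_T$, and define

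$$\Delta_t=u_{t-k}-f,\qquad d_t=u_{t-1}-u_{t-k}.$$

Since $\Pi$ is nonexpansive, $|d_t|\le\sum_{s=t-k+1}^{t-1}|g_s|/M_s$. The window $\mathbf z_t$ is independent of $\mathcal F_{t-k}$. Also, $\log\varphi_\mu$ varies by at most $\epsilon$ on each cell. Hence

$$e^{-\epsilon}V\varphi_{\mathbf x_t}(y)\le\mathbb E[I_t(y)\mid\mathcal F_{t-k}]\le e^\epsilon V\varphi_{\mathbf x_t}(y),\qquad y\in\mathsf Y.\tag{13}$$

*Step 1: reduction to the surrogate.* We have $\Pr(\mathbf z_t\notin\mathsf Y)\le2k/T$. The regret $R(f)$ against $f$ therefore satisfies

$$R(f)\le8ka^2+\sum_t\mathbb E\int_{\mathsf Y}\big[2(u_{t-k}-x_t)\Delta_t-\Delta_t^2\big]\varphi_{\mathbf x_t}.$$

By Lemma 1(a), $\mathbb E[g_t\mid\mathcal F_{t-k}]$ is within $(1+a)\delta_{L_t}$ of $(u_{t-k}-x_t)\varphi_{\mathbf x_t}$ in $L^2(\mathsf Y,1/\varphi_{\mathbf x_t})$. Apply Cauchy–Schwarz, the inequality $2uv\le\epsilon u^2+v^2/\epsilon$, and $\sum_t\delta^2_{L_t}<\infty$. This gives

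$$R(f)\le C+\sum_t\mathbb E\int_{\mathsf Y}\big[2g_t\Delta_t-(1-\epsilon)\Delta_t^2\varphi_{\mathbf x_t}\big].\tag{14}$$

*Step 2: gradient descent.* At every $y\in\mathsf Y$,

$$2g_t(u_{t-1}-f)\le M_t\big[(u_{t-1}-f)^2-(u_t-f)^2\big]+g_t^2/M_t .$$

We sum by parts, using $M_t-M_{t-1}=\gamma I_t/V$ and $u_{t-1}-f=\Delta_t+d_t$:

$$2\sum_tg_t\Delta_t\le\frac{\gamma a^2}V+\frac{\gamma(1+\epsilon)}V\sum_tI_t\Big(\Delta_t^2+\frac{d_t^2}\epsilon\Big)+\sum_t\frac{g_t^2}{M_t}-2\sum_tg_td_t .$$

By (13) and the choice of $\gamma$, the terms in $\Delta_t^2$ are absorbed in expectation by the negative terms in (14). The integral of $1/V$ over $\mathsf Y$ is the number of cells. Thus

$$R(f)\le O((\log T)^k)+Q_1+CQ_2+2Q_3,\tag{15}$$

where

$$Q_1=\sum_t\mathbb E\int_{\mathsf Y}\frac{g_t^2}{M_t},\qquad Q_2=\frac1V\sum_t\mathbb E\int_{\mathsf Y}d_t^2,\qquad Q_3=\Big|\sum_t\mathbb E\int_{\mathsf Y}g_td_t\Big| .$$

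*Step 3: counting.* We claim that, for $y\in\mathsf Y$ and $k\le t_0\le T$,

$$\sum_{t=t_0}^T\mathbb E\frac{V\varphi_{\mathbf x_t}(y)}{S_{t-k}(y)}\le e^\epsilon\log\frac T{t_0}+C(1+\|y\|),\qquad\sum_t\mathbb E\frac{V\varphi_{\mathbf x_t}(y)}{S_{t-k}(y)^2}\le C.\tag{16}$$

By (13), we may replace each numerator by $e^\epsilon I_t$. Since $S_{t-k}\ge\max\{1,S_t-k\}$, we have

$$S_{t-k}\ge\frac{S_t}{k+1},\qquad \frac1{S_{t-k}}\le\frac1{S_t}+\frac{k(k+1)}{S_t^2}.$$

At the times when $I_t=1$, the values of $S_t$ are consecutive integers. This proves the second bound in (16). It also shows that $\sum_{t\ge t_0}I_t/S_{t-k}\le\log(S_T/S_{t_0-1})+C$.

Let $\underline q$ and $\bar q$ be the smallest and largest probabilities of the cell of $y$ under $N(\mu,I)$, $\mu\in[-a,a]^k$. Then $\bar q/\underline q\le e^{C(1+\|y\|)}$ and $\mathbb ES_T\le1+T\bar q$. The windows at times $k,2k,\dots$ are independent, so $S_{t_0-1}-1$ stochastically dominates a $\mathrm{Bin}(\lceil t_0/k\rceil-1,\underline q)$ variable. The standard bound $\mathbb E(1+\mathrm{Bin}(m,q))^{-1}\le1/((m+1)q)$ gives

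$$\mathbb ES_{t_0-1}^{-1}\le\min\{1,\ k/(t_0\underline q)\}.$$

By Jensen's inequality,

$$\mathbb E\log\frac{S_T}{S_{t_0-1}}\le\log\big(\mathbb ES_T\cdot\mathbb ES_{t_0-1}^{-1}\big)\le\log\Big(1+\frac{kT\bar q}{t_0\underline q}\Big).$$

This proves the first bound in (16).

*Step 4: the leading term.* By (3), $\mathbb E[g_t^2\mid\mathcal F_{t-k}]\le\varphi_{\mathbf x_t}\Psi_{L_t}$. Since $S_t\ge S_{t-k}$,

$$Q_1\le\frac1\gamma\int_{\mathsf Y}\sum_t\Psi_{L_t}\,\mathbb E\frac{V\varphi_{\mathbf x_t}}{S_{t-k}}.$$

The term $h_\alpha^2$ enters $\Psi_{L_t}$ at the first time $t_\alpha\ge k$ with $L_{t_\alpha}>|\alpha|$. Apply (16) to each term with $t_0=t_\alpha$. We have $\log(T/t_\alpha)\le\sum_{t=t_\alpha}^T1/t$ and $\int(1+\|y\|)h_\alpha^2=O(\sqrt L)$. Therefore

$$Q_1\le\frac{e^\epsilon}\gamma\sum_t\frac1t\int_{\mathbb R^k}\Psi_{L_t}+O(L^{k+3/2})=(c_\epsilon+o(1))\frac{\lambda(T)^{k+1}\log T}{(k+2)!}.$$

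The last step uses (4) and $\sum_t\lambda(t+15)^{k+1}/t\sim\lambda(T)^{k+1}\log T/(k+2)$.

*Step 5: the delay terms.* If $k=1$, then $d_t=0$ and both terms vanish. Let $k\ge2$. The bound on $|d_t|$, together with (3), (4) and the second part of (16), gives

$$Q_2\le\frac{k^2}V\sum_t\mathbb E\int_{\mathsf Y}\frac{g_t^2}{M_t^2}\le C\int\Psi_L=O(L^{k+1}).$$

Since $d_t$ is $\mathcal F_{t-1}$-measurable, we may replace $g_t$ in $Q_3$ by $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$. Lemma 1(d) gives $\mathbb E[\bar g_t^2\mid\mathcal F_{t-k}]\le C\varphi_{\mathbf x_t}\Xi_L$. Monotonicity of $M_t$ gives $\sum_tM_{t-k}d_t^2\le k^2\sum_tg_t^2/M_t$. By Cauchy–Schwarz and (16),

$$Q_3^2\le k^2Q_1\sum_t\mathbb E\int_{\mathsf Y}\frac{\bar g_t^2}{M_{t-k}}=Q_1\cdot O(L^{k-1}\log T).$$

Hence $Q_3=O(L^k\log T)$. All terms of (15) other than $Q_1$ are thus $o(L^{k+1}\log T)$, uniformly in $f$ and $x^T$. ∎

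### C. Proof of Lemma 2

We use a Curie–Weiss type representation by signs. Under a reference measure, with expectation $\mathbb E_0$, let $(\varsigma_{t,j})_{t\le T,\,j\le n}$ be independent uniform signs. Put $x_t=c\sum_j\varsigma_{t,j}\in[-a,a]$ and

$$\tilde r_t=\sum_\beta r_{t,\beta}\prod_{l=1}^k\ \prod_{j=1}^{\beta_l}\varsigma_{t-l+1,\ (l-1)L+j}.$$

From row $t-l+1$, the variable $\tilde r_t$ uses only the $l$th block of $L$ signs. Different $\tilde r_t$ therefore use disjoint sets of signs. Also $|\tilde r_t|<1$, so

$$F=Z_0^{-T}\prod_{t=1}^Te^{x_t^2/2}\prod_{t=k}^T(1+\tilde r_t)>0 .$$

For any $z^T$, tilting the reference measure by $\exp(\sum_tz_tx_t)$ has normalizing constant $\prod_t\cosh^n(cz_t)$. It leaves the signs independent and gives $\varsigma_{t,j}$ the mean $\tanh(cz_t)$. Consequently,

$$\mathbb E_0\Big[F\prod_t\varphi(z_t-x_t)\Big]=Z_0^{-T}\prod_t\varphi(z_t)\ \mathbb E_0\Big[e^{\sum_tz_tx_t}\prod_{t\ge k}(1+\tilde r_t)\Big]$$

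equals (5).

Now integrate out $z_T,z_{T-1},\dots$ in turn, using admissibility. This shows that (5) has total mass one, and that its marginal on $z^t$ has the same form with $t$ in place of $T$. Hence $\mathbb E_0F=1$, and reweighting by $F$ gives the required signal.

If $P_t$ is the density of $z^t$, differentiating the Gaussian mixture gives Tweedie's formula $\mathbb E[x_t\mid z^t]=z_t+\partial_{z_t}\log P_t$. This is (6). For $k=1$, the weight $F$ factors over rows, which proves the last claim. ∎

### D. Proof of Lemma 3

Let $P$ be a polynomial of degree at most $L$ with $\int P^2\varphi=1$. We first show that

$$1-o(1)\le\int P(\zeta)^2(\zeta')^2\,p\le\int P(\zeta)^2\,p\le1+o(1).\tag{17}$$

The middle inequality holds because $0<\zeta'\le1$. Put $\nu=(n+2)c^2=o(1/L)$. From $\cosh u\le e^{u^2/2}$ we get $1\le Z_0\le(1-\nu)^{-1/2}$. Under $p$, the variable $\zeta$ has density

$$\varphi(z)\cosh^{n+2}(cz)/Z_0\le\varphi(\zeta)e^{\nu\zeta^2/2},$$

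where we used $|z|\ge|\zeta|$. The upper bound in (17) now follows from (2).

On the range $|\zeta|\le4\sqrt L$, we have $\zeta'=1-c^2\zeta^2=1-o(1)$ and $z^2-\zeta^2=O(c^2\zeta^4)=o(1)$. The density of $\zeta$ there is therefore at least $(1-o(1))\varphi(\zeta)$. By (2) with parameter $1/4$,

$$\int_{|y|>4\sqrt L}P^2\varphi\le e^{-2L}2^{L+1}=o(1).$$

This proves the lower bound in (17).

*Part (a).* By (17), the Gram matrix of $\phi_0,\dots,\phi_L$ in $L^2(p)$ has norm at most $1+o(1)$. So does its $k$th tensor power. Centering in $y_1$ is an orthogonal projection and cannot increase norms.

*Part (b).* Use $\phi_j'=\sqrt j\,H_{j-1}(\zeta)\zeta'$ and apply (17) in each coordinate. For odd $\alpha_1$, the centering constant is zero by symmetry.

*Part (c).* We have $H_j(y)=\mathbb E(y+\mathrm i\xi)^j/\sqrt{j!}$ with $\xi\sim N(0,1)$. As a polynomial in $\tanh(cz)$, the function $\phi_j$ thus has absolute coefficient sum at most

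$$\frac{\mathbb E(1/c+|\xi|)^j}{\sqrt{j!}}\le\frac{(1/c+\sqrt j)^j}{\sqrt{j!}}\le\Big(\frac{2n}{a\sqrt L}\Big)^je^{L/2}.$$

Here we used $\sqrt j\le1/c$ and $L^j/j!\le e^L$. The right side is at most $\exp(\frac12j\log L+O(L\log\log L))$. These bounds multiply across coordinates, and centering costs at most a factor of two. ∎

### E. Proof of Theorem 2

The upper bound follows from Theorem 1 by letting $\epsilon\to0$. For the lower bound, take $L=\lfloor\lambda(T)\rfloor$ and $b_\alpha=1/(L|\mathcal A|\Gamma_\alpha)$. Since $L\log L\le\log T$ and $L\log\log L=o(\log T)$, we have, uniformly in $\alpha$,

$$\log\big(k+\pi^2b_\alpha^{-2}\big)\le\big(|\alpha|/L+o(1)\big)\log T.\tag{18}$$

Draw independent $\theta_\alpha$ with densities $b_\alpha^{-1}\cos^2(\pi\theta_\alpha/2b_\alpha)$ on $[-b_\alpha,b_\alpha]$. Their Fisher informations are $\pi^2b_\alpha^{-2}$. The function $r_\theta=\sum_\alpha\theta_\alpha q_\alpha$ is admissible. For large $T$, both $|r_\theta|$ and $|\partial_1r_\theta|$ are at most $1/L$.

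Given $\theta$, draw the signal from Lemma 2 with $r_t=r_\theta$. Let $f_\theta$ be the sliding-window filter in (6), so that $f_\theta(\mathbf z_t)=\mathbb E[x_t\mid\theta,z^t]$. For any filter,

$$\sup_{x^T}R_{T,k}(\hat x;x^T)\ge\sum_{t=k}^T\mathbb E\big[(\hat x_t-x_t)^2-(f_\theta(\mathbf z_t)-x_t)^2\big]=\sum_{t=k}^T\mathbb E\big(\hat x_t-f_\theta(\mathbf z_t)\big)^2.\tag{19}$$

Fix $t$ and write $\hat x_t=G(\mathbf z_t)$, where the random function $G$ is determined by $z^{t-k}$. By (5), the conditional density of $\mathbf z_t$ given $(\theta,z^{t-k})$ lies between $(1-1/L)^kp^{\otimes k}$ and $(1+1/L)^kp^{\otimes k}$. Therefore

$$\mathbb E\big(\hat x_t-f_\theta(\mathbf z_t)\big)^2\ge(1-o(1))\int\mathbb E\big(G(y)-f_\theta(y)\big)^2p^{\otimes k}(y)\,dy.\tag{20}$$

We now use the van Trees argument [20] at each $y$. Let $U$ be the gradient in $\theta$ of the log joint density of $(\theta,z^{t-k})$. The prior vanishes on the boundary of its support, so integration by parts gives

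$$\mathbb E\big[(G(y)-f_\theta(y))\,U\big]=D(y):=\mathbb E\nabla_\theta f_\theta(y).$$

By Cauchy–Schwarz, $\mathbb E(G(y)-f_\theta(y))^2\ge D(y)^\top(\mathbb EUU^\top)^{-1}D(y)$.

Write $q=(q_\alpha)_{\alpha\in\mathcal A}$. The vector $U$ is the prior score plus $\sum_{s=k}^{t-k}q(\mathbf z_s)/(1+r_\theta(\mathbf z_s))$. Given $\theta$, the summands are martingale differences, because each $q_\alpha$ is centered in its first argument. The density bound above and Lemma 3(a) yield

$$\mathbb EUU^\top\preceq(1+o(1))\operatorname{diag}\big(t+\pi^2b_\alpha^{-2}\big).$$

Next,

$$D_\alpha=\partial_1q_\alpha\ \mathbb E\frac1{1+r_\theta}-q_\alpha\ \mathbb E\frac{\partial_1r_\theta}{(1+r_\theta)^2}.$$

By Lemma 3(a) and (b), $\|D_\alpha\|_p\ge(1-o(1))\sqrt{\alpha_1}-O(1/L)$. Substituting in (20), we obtain, uniformly in $t$,

$$\mathbb E\big(\hat x_t-f_\theta(\mathbf z_t)\big)^2\ge(1-o(1))\sum_{\alpha\in\mathcal A}\frac{\alpha_1}{t+\pi^2b_\alpha^{-2}}.\tag{21}$$

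For $u\ge0$ we have $\sum_{t=k}^T(t+u)^{-1}\ge\log T-\log(k+u)$. By (18), (19) and (21),

$$R^*_{T,k}\ge(1-o(1))\log T\sum_{\alpha\in\mathcal A}\alpha_1\Big(1-\frac{|\alpha|}L-o(1)\Big).$$

Finally, $\sum_\alpha\alpha_1(L-|\alpha|)=\binom{L+k}{k+2}\sim L^{k+2}/(k+2)!$, while $\sum_\alpha\alpha_1=O(L^{k+1})$. The theorem follows. ∎

### F. Proof of Theorem 3

*Upper bound.* Fix $t$ and drop it from the subscripts of $X$, $W$ and $\Delta$. Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$, and put $v_j^2=\int\Delta_j^2\varphi_{x_t}$. The conditional excess loss over expert $j$ is

$$e_{j,t}=2\int\Delta_j\,(x_t-\hat f_t)\,\varphi_{x_t}-v_j^2 .$$

We have $|\Delta_j|\le2a$ and $\sum_jW_j\Delta_j=0$. Lemma 1(a) and (c) then give

$$\mathbb E_tX_j\ge e_{j,t}+\tfrac13v_j^2-2\delta_Lv_j,\qquad \mathbb E_tX_j^2\le4\Lambda v_j^2,\qquad \sum_jW_j\mathbb E_tX_j=-\tfrac23\sum_jW_jv_j^2 .$$

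By (7) and $\log u\le u-1$,

$$\mathbb E_t\log\mathcal Z_t\le\eta\big(-\tfrac23+\tfrac43\eta\Lambda\big)\sum_jW_jv_j^2\le0 .$$

On the other hand,

$$\mathbb E_t\big[X_j-\eta X_j^2/6\big]\ge e_{j,t}+\tfrac\epsilon3v_j^2-2\delta_Lv_j\ge e_{j,t}-3\delta_L^2/\epsilon .$$

Unrolling the weight update in the inequality $\log W_{j,T+1}\le0$ and taking expectations gives

$$\sum_t\mathbb Ee_{j,t}\le\frac{2\Lambda\log N}{1-\epsilon}+\frac{3T\delta_L^2}\epsilon .$$

For large $T/\log N$ we have $T\delta_L^2\le\log N$. Also $\Lambda\sim(1+\epsilon)^3\lambda(T/\log N)$. This proves the upper bound.

*Lower bound.* Put $u=T/\log N$. Use the construction of Section IV-B with $k=1$, taking for $L$ the largest odd integer not exceeding $(1-\epsilon)\lambda(u)$. Let $r=q_L/(L\Gamma_L)$. By Lemma 3,

$$|r|_*\le1/L,\qquad\|r'\|_p^2\ge(1-o(1))L\|r\|_p^2,\qquad\|r\|_p^2\ge u^{-1+\epsilon-o(1)}.\tag{22}$$

For $u\ge8$, the Gilbert–Varshamov bound provides $N$ sign sequences $(s_{j,t})_{t\le T}$ at pairwise Hamming distance at least $T/4$. Draw $J$ uniformly from $\{1,\dots,N\}$. Then draw the signal from Lemma 2 with $r_t=s_{J,t}r$. For $|s|\le1$, let

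$$m_s(z)=a\tanh(cz)+\frac{sr'(z)}{1+sr(z)}.$$

Expert $j$ outputs $m_{s_{j,t}}(z_t)$. By (6), this equals $\mathbb E[x_t\mid J=j,z^t]$, and so lies in $[-a,a]$.

Put $\bar s_t=\mathbb E[s_{J,t}\mid z^{t-1}]$ and $\Sigma=\sum_t\mathbb E(s_{J,t}-\bar s_t)^2$. The conditional density of $z_t$ given $z^{t-1}$ is $p(1+\bar s_tr)$. Tweedie's formula therefore gives $\mathbb E[x_t\mid z^t]=m_{\bar s_t}(z_t)$. Moreover,

$$m_s-m_{\bar s}=\frac{(s-\bar s)\,r'}{(1+sr)(1+\bar sr)}.$$

As in (19), the worst-case regret of any filter is at least

$$\sum_t\mathbb E\big(m_{s_{J,t}}(z_t)-m_{\bar s_t}(z_t)\big)^2\ge(1-o(1))\|r'\|_p^2\,\Sigma .$$

The chain rule for mutual information, with the inequality $b\log(b/d)-b+d\le(b-d)^2/(2\min\{b,d\})$, gives

$$I(J;z^T)\le\big(\tfrac12+o(1)\big)\|r\|_p^2\,\Sigma .$$

By (22), the regret is thus at least $(2-o(1))L\,I(J;z^T)$.

The Bhattacharyya coefficient between the laws of $z^T$ under two values of $J$ is at most

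$$\Big(\int p\sqrt{1-r^2}\Big)^{T/4}\le e^{-T\|r\|_p^2/8}.$$

Maximum likelihood therefore recovers $J$ with error probability at most $Ne^{-T\|r\|_p^2/8}$, which is $o(1)$ by (22). Fano's inequality, with its binary entropy term, gives $I(J;z^T)\ge(1-o(1))\log N$. Letting $\epsilon\to0$ completes the proof. ∎

### G. Proof of Theorem 4

*Lower bound.* Use the prior of Appendix E with $k=1$. Given $\theta$, the signal is i.i.d., so $\mathbb E[x_t\mid\theta,z^T]=f_\theta(z_t)$. Hence (19) holds for noncausal estimators too. For each coordinate, the other $T-1$ observations play the role of the past, so (21) holds with $T$ in the denominator. By (18), $b_j^{-2}=o(T)$ uniformly for $j\le(1-\epsilon)L$. Therefore

$$R_T^{\rm nc}\ge(1-o(1))\sum_{j\le(1-\epsilon)L}j=\big(\tfrac12(1-\epsilon)^2-o(1)\big)\lambda(T)^2 .$$

*Upper bound.* Now take $L$ as in Section VI, so that $T\delta_L^2=o(1)$. Let $P^m=\sum_tx_t^m\varphi_{x_t}$ for $m\in\{0,1\}$. The best comparator is $f^*=P^1/P^0$. Since $\hat f_{-t}$ is independent of $z_t$, the regret equals

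$$2\sum_t\mathbb E\int(f^*-x_t)(\hat f_{-t}-f^*)\varphi_{x_t}+\sum_t\mathbb E\int(\hat f_{-t}-f^*)^2\varphi_{x_t}.\tag{23}$$

Let $\bar\varphi=\max_{|\mu|\le a}\varphi_\mu$, so that $\bar\varphi/\underline\varphi\le e^{2a|y|+a^2}$. The map in (8) is Lipschitz in $\hat P^1$ with constant $2/(T\underline\varphi)$. Because of the clipping, it is Lipschitz in $\hat P^0$ with constant $2a/(T\underline\varphi)$. By (3),

$$\mathbb E(\hat f_{-t}-\hat f)^2\le4\bar\varphi\,\Psi_L/(T\underline\varphi)^2.\tag{24}$$

Since $\sum_t(f^*-x_t)\varphi_{x_t}=0$, we may replace $\hat f_{-t}-f^*$ by $\hat f_{-t}-\hat f$ in the first term of (23). By (24), Cauchy–Schwarz and (4), that term is at most

$$8a\int\big(\bar\varphi^{3/2}/\underline\varphi\big)\sqrt{\Psi_L}=O(L).$$

By (24), the second term of (23) is at most

$$(1+\epsilon)\,\mathbb E\int(\hat f-f^*)^2P^0+\frac CT\int e^{4a|y|}\Psi_L .$$

By (2) with $\nu=1/4$, the last summand is $e^{O(L)}/T=o(1)$.

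It remains to bound the first summand. Where $\hat P^0\ge(1-\epsilon)P^0$, the floor in (8) is inactive. Elsewhere $|\hat P^0-P^0|\ge\epsilon P^0$, and we use $|\hat f-f^*|\le2a$. In both cases,

$$(\hat f-f^*)^2P^0\le\frac{(\hat P^1-f^*\hat P^0)^2}{(1-\epsilon)^2P^0}+\frac{4a^2(\hat P^0-P^0)^2}{\epsilon^2P^0}.$$

By independence and (3), $\operatorname{Var}(\hat P^1-f^*\hat P^0)\le P^0\Psi_L$. By Lemma 1(b), $\int\operatorname{Var}(\hat P^0)/P^0=O(L)$. For the biases, Cauchy–Schwarz and Lemma 1(a) give

$$\int\frac{(\mathbb E\hat P^m-P^m)^2}{P^0}\le\sum_t\int\frac{\big(\mathbb EK_L^m(z_t,\cdot)-x_t^m\varphi_{x_t}\big)^2}{\varphi_{x_t}}\le T\delta_L^2=o(1).$$

Since $P^1-f^*P^0=0$, the regret is at most

$$\frac{1+\epsilon}{(1-\epsilon)^2}\int\Psi_L+O(L)=\Big(\frac{(1+\epsilon)^6}{2(1-\epsilon)^2}+o(1)\Big)\lambda(T)^2 .$$

Letting $\epsilon\to0$ in both bounds proves the theorem. ∎
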